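# Causal Inference for Quantile Treatment Effects with Many Confounders: A Sharp Dimension Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Propensity score weighting estimates quantile treatment effects (QTEs) without modelling how the outcome depends on the confounders. We determine how many confounders such an analysis can accommodate. The exposure follows an exponential tilt model with an unknown baseline distribution. This model contains logistic regression and also covers ordinal, continuous and zero-inflated exposures. The covariate distribution is arbitrary and no sparsity is assumed.

With $p$ covariates, $n$ observations and $p/n\to\kappa>0$, we prove that a homogeneous QTE is uniformly estimable at the root-$n$ rate if and only if $\kappa$ is below the smallest Rényi information dimension of the exposure that the model permits. The threshold is one for a continuous exposure and zero for a discrete one. For an exposure with a spike at zero, it is the smallest probability of a positive value. Below the threshold, the rate is attained by a conditional form of overlap weighting, whose guarantee extends to high quantiles. Without homogeneity, the threshold is zero for every type of exposure.

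**Keywords:** quantile treatment effect, overlap weights, generalized propensity score, zero-inflated exposure, information dimension

## 1 Introduction

Environmental studies often ask how an exposure moves the upper tail of an outcome, for instance how rainfall changes the 95th percentile of a pollutant in a river. Site, season, land use, weather and their interactions may all confound the comparison, so the number of covariates can be a substantial fraction of the number of observations. Few observations lie in the tail, which makes an outcome model hard to defend. It is then natural to model the exposure instead, and to ask how much adjustment an exposure model alone can support.

Sun, Moodie and Nešlehová (2021) studied this strategy for the QTE of Doksum (1974). They compared inverse probability weighting (Firpo, 2007) with overlap weighting (Wallace and Moodie, 2015; Li et al., 2018), and favoured the latter when the effect is homogeneous across covariate values. Their theory keeps the dimension fixed and uses a uniformly consistent propensity score (PS) estimate. They binned continuous exposures, following Naimi et al. (2014). A fuller treatment of such exposures, and of those with a spike at zero such as precipitation, was left open. We show that these distinctions between exposures decide how many confounders can be adjusted for.

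Earlier work with many covariates restricts either their number or their structure. Belloni et al. (2017) estimate QTEs under sparsity. For average effects with a logistic PS and no outcome model, Su et al. (2023) show that ordinary weighting can fail once $p\gg n^{1/2}$, and they correct it up to about $p=n^{2/3}$. When $p$ is proportional to $n$, Jiang et al. (2022), Celentano and Wainwright (2023) and Chen et al. (2024) use Gaussian or similarly structured covariates together with a parametric outcome model. Proportionally many covariates can also be handled when they form discrete strata and the effect is homogeneous (Zeng et al., 2024), or by least squares in linear models (Cattaneo et al., 2018). The theory of high-quantile effects in Zhang (2018) and Deuber et al. (2021) has fixed dimension. To our knowledge, no sharp limit has been established for arbitrary covariates under a nonlinear exposure model.

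In this article we find that limit. Our results are as follows.

1. A homogeneous QTE can be estimated at the rate of an ordinary sample quantile whenever $p$ falls short, by a fixed fraction of $n$, of the expected number of exposures drawn from the continuous part of their distribution. The baseline exposure distribution is unknown and need not be smooth.
2. This count is sharp. At and above the threshold no estimator is uniformly root-$n$ consistent, even if the baseline is known.
3. Without homogeneity, no positive value of $\lim p/n$ permits uniform root-$n$ estimation.

The first two statements also hold for the slope of a partially linear model.

Several ingredients come from earlier work. Conditioning on the sufficient statistic of a PS model is due to Rosenbaum (1984, 1987), and conditioning on a noisy, approximately sufficient statistic to Barber and Janson (2022). Our estimating equations are of the type used by Robins et al. (1992), Chernozhukov and Hansen (2005) and Powell (2020). Revealing a few coordinates to weaken correlations is the pinning device of Montanari (2008) and Raghavendra and Tan (2012). The lower bound joins a completeness argument for mixture models (Lindsay, 1983; Hahn, 1997) to the generic linear decoding argument of Wu and Verdú (2010).

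Section 2 gives the model, the estimator and its large sample properties. Section 3 shows that the dimension condition and homogeneity are both necessary. Section 4 concludes. All proofs are in the Appendix.

## 2 Methodology

We observe $n$ independent copies of $(X,Z,Y)$, with covariates $X\in\mathbb R^p$, a bounded exposure scaled so that $Z\in[0,1]$, and a real outcome $Y$. Potential outcomes are written $Y(z)$. Consistency, no interference and unconfoundedness given $X$ are assumed throughout. The dimension and the distribution may change with $n$.

### 2.1 Main assumptions

For a probability distribution $F$ on $[0,1]$, let

$$F_\eta(dz)=e^{\eta z-\Lambda(\eta)}F(dz),\qquad \Lambda(\eta)=\log\int e^{\eta z}F(dz).$$

**Assumption 1 (exposure model).** Given $X$, the exposure has distribution $F_{X^\top\gamma}$, where $F$ and $\gamma\in\mathbb R^p$ are unknown. For a constant $R>0$, $|X^\top\gamma|\le R$ almost surely.

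This is a generalized linear model with unspecified reference distribution (Rathouz and Gao, 2009; Luo and Tsai, 2012). For a binary exposure it is logistic regression, and the bound $R$ is the usual positivity condition. The central quantity is

$$d(\eta)=\text{the mass of the absolutely continuous part of }F_\eta .$$

If $F$ has no singular continuous part, $d(\eta)$ is the information dimension of $F_\eta$ (Rényi, 1959).

Let $Q_z$ be the population quantile function of $Y(z)$, and let $G(u\mid x,z)=\Pr\{Y(z)\le Q_z(u)\mid X=x\}$. Thus $\mathrm E\,G(u\mid X,z)=u$ for every $z$.

**Assumption 2 (effect model).**

(i) *Marginal quantile model:* $Q_z=(1-z)Q_0+zQ_1$, where $Q_0$ and $Q_1$ are continuous and strictly increasing.

(ii) *Homogeneity:* $G(u\mid x,z)=G(u\mid x)$ does not depend on $z$.

The target is the population QTE $\Delta(\tau)=Q_1(\tau)-Q_0(\tau)$, which may vary with $\tau$. For a binary exposure, linearity in (i) is no restriction. In that case (ii) says that Doksum's shift function is the same at every covariate value, which is the notion of homogeneity in Sun et al. (2021). In terms of the observed data, Assumption 2 states that

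$$Y=Q_Z(U),\qquad U\sim\mathrm{Uniform}(0,1),\qquad U\perp Z\mid X .$$

Write $\alpha=1-\tau$ and $y^*=(Q_0(\tau),Q_1(\tau))$.

**Assumption 3 (local regularity).** The point $y^*$ lies in a known compact rectangle $I_0\times I_1$. For a constant $L\ge1$ and a scale $s>0$, there is a compact interval $J\subset(0,1)\cap[1-L\alpha,1)$ such that:

(i) $I_j\subset Q_j(J)$ for $j=0,1$;

(ii) on $J$, all difference quotients of $Q_0/s$, $Q_1/s$ and $G(\cdot\mid x,z)$ lie in $[1/L,L]$.

For fixed $\tau$, these are the familiar conditions of a compact parameter space and densities that are locally bounded above and below. The scale $s$ plays the role of the reciprocal density. No parametric form or smoothness in $x$ is imposed on $G$, and $Y$ need not have any moments.

### 2.2 Conditional Overlap Weighting

Under Assumption 1, the exposures inform us about $\gamma$ through $\sum_iX_iZ_i$ and about $F$ through their order statistics. We compare the observed exposures with rearrangements that nearly preserve both.

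Let $p\le n$, and let $V$ be an $n\times p$ matrix, determined by the covariates, whose orthonormal columns span a space containing the columns of the design matrix. Put $m=\lceil n^{3/4}\rceil$.

1. Bin the exposures: $\bar Z_i=\lfloor mZ_i\rfloor/m$.
2. Draw $\xi\sim\mathcal N(0,\mathrm{Id}_p)$ and set $S=V^\top\bar Z+\xi/m$.
3. Draw $K$ uniformly from $\{0,\dots,m-1\}$, and then draw $K$ indices uniformly from $\{1,\dots,n\}$ with replacement. We call these indices *pinned*. Let $\mathcal A$ be the set of rearrangements of the vector $\bar Z$ that agree with it at the pinned indices.

Define

$$\hat e=\frac{\sum_{z\in\mathcal A}z\,\exp(-m^2\|S-V^\top z\|^2/2)}{\sum_{z\in\mathcal A}\exp(-m^2\|S-V^\top z\|^2/2)},\qquad W=\bar Z-\hat e. \tag{1}$$

The weights $W_i$ use neither the outcomes nor any estimate of $\gamma$ or $F$. For a binary exposure, $|W_i|=|Z_i-\hat e_i|$ is an overlap weight built from a conditional PS.

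For $y=(y_0,y_1)\in I_0\times I_1$, let $H_i(y)=1\{Y_i>(1-Z_i)y_0+Z_iy_1\}$ and

$$A(y)=\sum_{i=1}^nW_iH_i(y),\qquad B(y)=\sum_{i=1}^nH_i(y)-n\alpha .$$

The equation $A(y)=0$ seeks a quantile line of the marginal model, and $B(y)=0$ selects its level. The second equation is unweighted because the level refers to the whole population. Let $\hat y$ minimize $A^2+B^2$. The estimator and a confidence region for $y^*$ are

$$\hat\Delta(\tau)=\hat y_1-\hat y_0,\qquad \mathcal C_\nu=\{y\in I_0\times I_1:A(y)^2+B(y)^2\le 2n\alpha/\nu\}.$$

### 2.3 Large Sample Properties

Let $P$ be the joint law of the data and the auxiliary draws. Let $T$ consist of the covariates, the bin counts, $S$, and the pinned indices with their binned exposures. The first lemma shows that, up to a negligible change of measure, the weights balance every function of the covariates.

**Lemma 1.** Under Assumption 1 there is a law $\tilde P$ within total variation distance $Rn^{-1/4}$ of $P$ with the following properties. It preserves the law of the covariates and the conditional law of the outcomes given all other variables, and:

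(i) $\hat e=\tilde{\mathrm E}(\bar Z\mid T)$;

(ii) $\tilde{\mathrm E}(v^\top W)^2\le\tilde{\mathrm E}\|v\|^2/4$ for every $v$ that is independent of $(Z,T)$ given the covariates;

(iii) $\tilde{\mathrm E}(v^\top W)^2\le n^2/(4\sqrt m)$ for every $T$-measurable $v\in[-1,1]^n$.

Balance is useless if the weights vanish, and they do vanish if $T$ determines the exposures. The second lemma excludes this under the condition

$$p\le n\,\{\mathrm E\,d(X^\top\gamma)-\delta\}. \tag{2}$$

**Lemma 2.** Fix $F$, $R$ and $\delta>0$. There is $c_0>0$ such that $P(\|W\|\le c_0\sqrt n)\to0$, uniformly over all distributions satisfying Assumption 1 and (2).

These lemmas lead to the first main result.

**Theorem 1.** Fix $F,R,L$, $\delta>0$ and $\nu\in(0,1)$. There are constants $C$ and $n_0$, depending only on these, such that the following holds. For all $n\ge n_0$, all $\tau\in(0,1)$, and all distributions satisfying Assumptions 1–3 and (2), with probability at least $1-\nu$,

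$$y^*\in\mathcal C_\nu\qquad\text{and}\qquad \sup_{y\in\mathcal C_\nu}\|y-y^*\|_\infty\le Cs\sqrt{\frac{1-\tau}{n}} .$$

On this event, $|\hat\Delta(\tau)-\Delta(\tau)|\le 2Cs\sqrt{(1-\tau)/n}$.

This is the rate of a sample quantile in a randomized experiment. The theorem allows $\tau\to1$. Suppose, for example, that both potential outcomes have Pareto tails with a common index, that covariates change the tail density by a bounded factor, and that $I_0$ and $I_1$ locate the quantiles within a constant factor. The error relative to the quantile is then of order $\{n(1-\tau)\}^{-1/2}$. Since (2) does not involve $\tau$, the number of confounders may far exceed the number of exceedances.

## 3 Sharpness for Binary, Categorical and Continuous Exposure

### 3.1 The Threshold

Fix $\tau$, $R$ and a nondegenerate $F$. Take $s=1$, $I_0=I_1=[-1,1]$ and $L\ge L_0$, where $L_0$ is a sufficiently large constant depending only on $\tau$. Let $\mathcal P_p$ be the class of distributions satisfying Assumptions 1–3 with these choices. Define

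$$d_*=\min_{|\eta|\le R}d(\eta),\qquad \mathcal R_n(a)=\inf_{\hat\Delta}\sup_{P\in\mathcal P_p}P\{\sqrt n\,|\hat\Delta-\Delta(\tau)|\ge a\}.$$

The infimum runs over all estimators, including randomized ones and those that know $F$.

**Theorem 2.** Suppose that $F$ has no singular continuous part and that $p/n\to\kappa\in(0,\infty)$. Put $\Gamma=1-\kappa/\max(d_*,\kappa)$. For every $a>0$,

$$\liminf_{n\to\infty}\mathcal R_n(a)\ge\tfrac12\big(1-a\sqrt\Gamma\big).$$

The root-$n$ constant must therefore diverge as $\kappa\uparrow d_*$. Theorems 1 and 2 immediately give the threshold.

**Corollary 1.** In the setting of Theorem 2, the QTE is uniformly root-$n$ estimable if and only if $\kappa<d_*$. More precisely:

(i) if $\kappa<d_*$, then $\lim_{a\to\infty}\limsup_n\mathcal R_n(a)=0$, and this is achieved without knowledge of $F$;

(ii) if $\kappa\ge d_*$, then $\liminf_n\mathcal R_n(a)\ge1/2$ for every $a$.

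The connection with compressed sensing explains this result. The statistic $\sum_iX_iZ_i$ consists of $p$ linear measurements of the exposure vector. A coordinate from the continuous part costs one measurement to recover, whereas coordinates on atoms cost essentially nothing. Once the measurements can recover the exposures, a small effect can be imitated by confounding.

Three cases are of particular interest.

*Continuous exposure.* Here $d_*=1$. Every $\kappa<1$ is possible, whatever the unknown baseline density.

*Exposure with a spike at zero.* If $Z$ has a density on $(0,1]$, condition (2) reads $p\le n\{\Pr(Z>0)-\delta\}$. For precipitation, the number of confounders should be compared with the number of wet days.

*Binary or ordinal exposure.* Here $d_*=0$. A correct logistic model does not guarantee root-$n$ estimation at any $\kappa>0$, so positive results in that regime need further structure.

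The same threshold governs average effects.

**Corollary 2.** Replace Assumptions 2 and 3 by $\mathrm E(Y\mid X,Z)=\beta Z+g(X)$, where $g$ is unknown and $\mathrm E(Y-\beta Z)^2\le L$ for some $L\ge7$. Under Assumption 1 and (2), $\hat\beta=\sum_iW_iY_i/\sum_iW_iZ_i$ satisfies $\hat\beta-\beta=O_P(n^{-1/2})$ uniformly. Theorem 2 and Corollary 1 hold for $\beta$.

### 3.2 Heterogeneous Effects

In fixed dimension, inverse probability weighting recovers the population QTE without homogeneity. No method does so at the root-$n$ rate when the dimension is proportional to $n$. Let $\mathcal R_n^{\rm het}$ be defined as $\mathcal R_n$, but with Assumption 2(ii) removed.

**Theorem 3.** For every nondegenerate $F$, if $p/n\to\kappa\in(0,\infty)$, then $\liminf_n\mathcal R_n^{\rm het}(a)\ge1/2$ for every $a>0$.

## 4 Conclusion

When only the exposure is modelled, the number of confounders per observation that can be adjusted for at the parametric rate is the information dimension of the exposure. Conditional overlap weighting reaches this limit for homogeneous effects, and homogeneity cannot be removed. Binning is compatible with the limit if the bins are fine enough: the proof of Theorem 1 works whenever $\sqrt n\ll m\ll n/\log n$.

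The results have limitations. The sum in (1) has exponentially many terms, and we give neither a polynomial-time algorithm nor a numerical study. The confidence region is conservative. The lower bounds concern the worst covariate distribution, so particular designs may allow more, and they do not identify the slower rate that applies above the threshold. Finally, Theorem 1 allows any baseline, but we have proved sharpness only for baselines without a singular continuous part.

## Appendix

### A.1 Proof of Lemma 1

Condition on the covariates. Write $\eta_i=X_i^\top\gamma$ and $\eta=V\theta$, so that $\|\theta\|^2\le nR^2$. Under $\tilde P$, let the $Z_i$ be independent with laws proportional to $e^{\eta_i\bar z}F(dz)$, where $\bar z=\lfloor mz\rfloor/m$, and let

$$S\mid Z\sim\mathcal N(V^\top\bar Z+\theta/m^2,\ \mathrm{Id}_p/m^2).$$

Everything else is generated as under $P$.

The function $\eta_i(z-\bar z)$ has range at most $R/m$. By Hoeffding's lemma, each exposure contributes at most $R^2/(8m^2)$ to $\mathrm{KL}(P\,\|\,\tilde P)$. The Gaussian shift contributes $\|\theta\|^2/(2m^2)$. The total is at most $nR^2/m^2\le R^2n^{-1/2}$, and Pinsker's inequality gives the total variation bound.

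(i) Let $f_m(z_i)$ be the $F$-mass of the bin labelled $z_i$. Under $\tilde P$, the joint density of $(\bar Z,S)$ at $(z,S)$ is proportional to

$$\Big\{\prod_if_m(z_i)\Big\}\,e^{\theta^\top S}\exp(-m^2\|S-V^\top z\|^2/2).$$

The first two factors are fixed given $T$. The conditional mean of $\bar Z$ is therefore (1).

(ii) Given the covariates and $v$, part (i) shows that the second moment of $v^\top W$ is $\tilde{\mathrm E}\operatorname{Var}(v^\top\bar Z\mid T)$. This is at most $\operatorname{Var}(v^\top\bar Z)\le\|v\|^2/4$.

(iii) Let $T_l$ be the version of $T$ with $l$ pins, and put $C^{(l)}=\operatorname{Cov}(\bar Z\mid T_l)$. Revealing $\bar Z_j$ lowers the expected conditional variance of $\bar Z_i$ by at least $4(C^{(l)}_{ij})^2$, by the Cauchy–Schwarz inequality and $C^{(l)}_{jj}\le1/4$. Averaging over $j$ and summing over $i$ gives

$$\tilde{\mathrm E}\operatorname{tr}C^{(l)}-\tilde{\mathrm E}\operatorname{tr}C^{(l+1)}\ge\frac4n\,\tilde{\mathrm E}\|C^{(l)}\|_{\rm F}^2,$$

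where $\|\cdot\|_{\rm F}$ is the Frobenius norm. Since $\operatorname{tr}C^{(0)}\le n/4$, summing over $l<m$ yields $\tilde{\mathrm E}\|C^{(K)}\|_{\rm F}^2\le n^2/(16m)$. Finally, $\tilde{\mathrm E}\{(v^\top W)^2\mid T\}=v^\top C^{(K)}v\le n\|C^{(K)}\|_{\rm F}$. ∎

### A.2 Proof of Lemma 2

*Step 1: isolating a bounded density.* Let $f$ be the density of the absolutely continuous part of $F$. It is nonzero by (2). Choose $M$ with $e^R\int(f-M)_+\le\delta/4$. Since $e^{\eta z-\Lambda(\eta)}\le e^R$, the component

$$e^{\eta z-\Lambda(\eta)}\min\{f(z),M\}\,dz$$

of $F_\eta$ has mass at least $d(\eta)-\delta/4$. After normalization, its density is at most $M'=e^RM/\int\min(f,M)$.

Generate each exposure from the corresponding two-component mixture, and call a unit *marked* if this component is used. The number $q$ of marked units is binomial with mean at least $p+3\delta n/4$. By Hoeffding's inequality, $q\ge p+\delta n/2$ with probability at least $1-e^{-\delta^2n/8}$. Condition on such a set of marks, the covariates, the unmarked exposures and the pinned indices.

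*Step 2: removing the discrete information.* The vector $\hat e$ is now a function of $S$, the bin counts and the pinned values. The last two take at most $(n+1)^{m+1}(m+1)^m=e^{o(n)}$ values. Also, $\|Z-\bar Z\|\le\sqrt n/m\le c_0\sqrt n$ for large $n$. By a union bound, the conditional probability of $\|W\|\le c_0\sqrt n$ is at most

$$e^{o(n)}\sup_\psi P\{\|Z-\psi(S)\|\le2c_0\sqrt n\},$$

where $\psi$ ranges over measurable maps $\mathbb R^p\to\mathbb R^n$.

*Step 3: removing the binning.* Put $S^\circ=V^\top Z+\xi/m$. Given $Z$, the likelihood ratio of the law of $S$ to that of $S^\circ$ has second moment $\exp\{m^2\|V^\top(Z-\bar Z)\|^2\}\le e^n$. By the Cauchy–Schwarz inequality,

$$P\{\|Z-\psi(S)\|\le2c_0\sqrt n\}\le e^{n/2}\,P\{\|Z-\psi(S^\circ)\|\le2c_0\sqrt n\}^{1/2}.$$

*Step 4: a volume bound.* Condition also on $\xi$. The marked exposures form a vector in $[0,1]^q$ with density at most $(M')^n$. The statistic $S^\circ$ depends on this vector only through its projection on a fixed $p$-dimensional subspace, and that projection lies in a ball of radius $\sqrt n$. For each value of the projection, the event $\|Z-\psi(S^\circ)\|\le2c_0\sqrt n$ confines the orthogonal component to a $(q-p)$-dimensional ball of radius $2c_0\sqrt n$.

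In any dimension, a ball of radius $\sqrt n$ has volume at most $e^{\pi n}$, because $\int e^{-\pi\|x\|^2}dx=1$. By Fubini's theorem, the event has probability at most $(M')^ne^{2\pi n}(2c_0)^{q-p}$.

For $c_0\le1/2$, the four steps give

$$P(\|W\|\le c_0\sqrt n)\le e^{-\delta^2n/8}+e^{o(n)}\big\{M'e^{1+2\pi}(2c_0)^{\delta/2}\big\}^{n/2}.$$

This tends to zero when $c_0$ is small enough. ∎

### A.3 Proof of Theorem 1

Rescale the outcome so that $s=1$. By Lemma 1 we may work under $\tilde P$. Put $\rho(y)=\|y-y^*\|_\infty$ and $\rho_0=\sqrt{\alpha/n}$. All bounds below are uniform in $\tau$ and in the distribution.

*Step 1: every line has monotone ranks.* For $y\in I_0\times I_1$, let $u_j=Q_j^{-1}(y_j)\in J$. The equation $Q_z(u)=(1-z)y_0+zy_1$ has a unique solution $u_y(z)$, which lies between $u_0$ and $u_1$. Thus $H_i(y)=1\{U_i>u_y(Z_i)\}$, and $u_{y^*}\equiv\tau$. For $z<z'$ and $u=u_y(z)$,

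$$Q_{z'}(u_y(z'))-Q_{z'}(u)=(z'-z)\big[\{Q_1(u_1)-Q_1(u)\}+\{Q_0(u)-Q_0(u_0)\}\big].$$

The square bracket equals $u_1-u_0$ times a number in $[1/L,L]$. Define

$$g_{iy}(z)=G(u_y(z)\mid X_i)-G(\tau\mid X_i).$$

Assumption 3 then gives

$$\frac{g_{iy}(z')-g_{iy}(z)}{z'-z}\in(u_1-u_0)\,[L^{-3},L^3],\qquad |g_{iy}(z)-g_{iy'}(z)|\le L^2\|y-y'\|_\infty . \tag{3}$$

*Step 2: reduction to the functions $g_{iy}$.* The vector with entries $H_i(y^*)=1\{U_i>\tau\}$ is independent of $(Z,T)$ given the covariates. Lemma 1(ii) gives $\tilde{\mathrm E}A(y^*)^2\le n\alpha/4$, and the binomial variance gives $\tilde{\mathrm E}B(y^*)^2\le n\alpha$. Hence $y^*\in\mathcal C_\nu$ with probability at least $1-5\nu/8$.

Given $(Z,T)$, the $U_i$ are independent and $H_i(y)-H_i(y^*)$ has mean $-g_{iy}(Z_i)$. For $c_i=1$ and for $c_i=W_i$, we have

$$\tilde{\mathrm E}\sup_y\Big|\sum_ic_i\{H_i(y)-H_i(y^*)+g_{iy}(Z_i)\}\Big|\le C'\sqrt{Ln\alpha}, \tag{4}$$

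with $C'$ universal. To see this, symmetrize conditionally on $(Z,T)$. The $H_i(y)$ are indicators of half-planes evaluated at $(Z_i,Y_i)$, and they vanish unless $U_i>1-L\alpha$. Dudley's entropy bound for this Vapnik–Chervonenkis class, together with $|c_i|\le1$, bounds the Rademacher average by a constant times the square root of the number of such units (van der Vaart and Wellner, 1996, Sections 2.2, 2.3 and 2.6). That number has mean at most $Ln\alpha$, which proves (4).

By Markov's inequality there is $C_1=C_1(L,\nu)$ with the following property. With probability at least $1-3\nu/4$, we have $y^*\in\mathcal C_\nu$ and, for every $y\in\mathcal C_\nu$,

$$\Big|\sum_ig_{iy}(Z_i)\Big|\le C_1n\rho_0,\qquad\Big|\sum_iW_ig_{iy}(Z_i)\Big|\le C_1n\rho_0 . \tag{5}$$

*Step 3: a remainder term.* We claim that

$$\Xi_n=\sup_{\rho(y)\ge\rho_0}\frac{|\sum_iW_ig_{iy}(\hat e_i)|}{n\rho(y)}\to0\quad\text{in probability},$$

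where an empty supremum is zero. Since $\rho(y)\le L^2\alpha$, it suffices to consider $O(\log n)$ shells $\{r\le\rho(y)\le2r\}$ with $r=2^j\rho_0$.

Fix $b\in(0,1)$, and choose in each shell a $br$-net with $O(b^{-2})$ points. At a net point, the vector $(g_{iy}(\hat e_i))_i$ is $T$-measurable and its entries are bounded by $2L^2r$. By Lemma 1(iii), the sum exceeds $bnr$ in absolute value with probability at most $L^4/(b^2\sqrt m)$. By (3), moving to the nearest net point changes the sum by at most $L^2bnr$. Therefore

$$\tilde P\{\Xi_n>(1+L^2)b\}=O\big(b^{-4}m^{-1/2}\log n\big)\to0 .$$

*Step 4: conclusion.* Suppose that (5) holds and that $\|W\|\ge c_0\sqrt n$. Let $y\in\mathcal C_\nu$ have $\rho(y)\ge\rho_0$.

If $\tau$ lies outside the segment joining $u_0$ and $u_1$, all the $g_{iy}(Z_i)$ have the same sign. Each is then at least $1/L$ times the distance from $\tau$ to that segment in absolute value. By (5) this distance is at most $LC_1\rho_0$, so in all cases

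$$\rho(y)\le L\,\big(|u_1-u_0|+LC_1\rho_0\big). \tag{6}$$

Next, write

$$\sum_iW_ig_{iy}(Z_i)=\sum_iW_i\{g_{iy}(\bar Z_i)-g_{iy}(\hat e_i)\}+\sum_iW_i\{g_{iy}(Z_i)-g_{iy}(\bar Z_i)\}+\sum_iW_ig_{iy}(\hat e_i).$$

Because $W_i=\bar Z_i-\hat e_i$, (3) shows that the first sum on the right is at least $L^{-3}|u_1-u_0|\,\|W\|^2$ in absolute value. The second is at most $L^3|u_1-u_0|\,n/m$ in absolute value. By (5),

$$\big(c_0^2L^{-3}-L^3/m\big)\,|u_1-u_0|\le C_1\rho_0+\Xi_n\rho(y).$$

Once $1/m$ and $\Xi_n$ are below a small constant, this and (6) give $\rho(y)\le C\rho_0$. For large $n$, the change of measure and the exceptional events in Lemma 2 and Step 3 cost at most $\nu/4$ in total. Finally, $\hat y\in\mathcal C_\nu$ whenever $y^*\in\mathcal C_\nu$. ∎

### A.4 A construction for the lower bounds

Let $\phi$ be the logistic density, translated so that its $\tau$th quantile is zero, and let $\sigma=-\phi'/\phi$. Then $|\sigma|\le1$, $|\sigma'|\le1/2$, $\int\sigma\phi=0$ and $\int\sigma^2\phi=1/3$.

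A *block* is specified by:

- covariate vectors $b_1,\dots,b_r\in\mathbb R^k$, called types;
- a random parameter $\omega=(\theta,\lambda_1,\dots,\lambda_r)$, with bounded intensities $\lambda_j>0$ and $|b_j^\top\theta|\le R$;
- bounded functions $h_j(\omega,z)$.

Given $\omega$, the block contains independent numbers $N_j\sim\mathrm{Poisson}(\lambda_j)$ of units of each type. A unit of type $j$ has exposure $Z\sim F_{b_j^\top\theta}$. Given its exposure, $Y-tZ$ has density

$$\phi(\cdot)\{1-t\,h_j(\omega,Z)\,\sigma(\cdot)\}, \tag{7}$$

where $t\ge0$ is small. Let $D$ record the types $j(i)$ and the exposures $Z_i$ in the block. Put $N=\sum_jN_j$ and

$$\mathcal I=\mathrm E\sum_{i\le N}\big[Z_i-\mathrm E\{h_{j(i)}(\omega,Z_i)\mid D\}\big]^2 .$$

Place independent blocks on disjoint sets of coordinates of $\mathbb R^p$, and let $\gamma$ concatenate their parameters $\theta$. For fixed values $\boldsymbol\omega$ of all the block parameters, normalizing the intensities gives a distribution $P_{t,\boldsymbol\omega}$ of $(X,Z,Y)$. It satisfies Assumption 1.

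**Lemma 3.** Suppose that there are $O(n)$ blocks, whose specifications come from a fixed finite list. Suppose that their total intensity is at least $(1+c)n$ for a fixed $c>0$, and that $\limsup n^{-1}\sum_{\rm blocks}\mathcal I\le\Gamma'$. For $t=2a/\sqrt n$,

$$\limsup_n\ \mathrm{TV}\big(\mathrm E_{\boldsymbol\omega}P_{t,\boldsymbol\omega}^{\otimes n},\ \mathrm E_{\boldsymbol\omega}P_{0,\boldsymbol\omega}^{\otimes n}\big)\le a\sqrt{\Gamma'} .$$

*Proof.* The law of $(\omega,D)$ does not depend on $t$. At $t=0$, the outcomes are independent draws from $\phi$. Given $(\omega,D)$, the likelihood ratio of one outcome is

$$1+t\{Z_i-h_{j(i)}(\omega,Z_i)\}\sigma(Y_i)+O(t^2),$$

with a uniform remainder. Multiply over the block and average over $\omega$ given $D$. The likelihood ratio of the block is

$$1+t\sum_i\big[Z_i-\mathrm E\{h_{j(i)}(\omega,Z_i)\mid D\}\big]\sigma(Y_i)+O(t^22^N).$$

Since $\mathrm E\,4^N<\infty$, its $\chi^2$ divergence is $t^2\mathcal I/3+O(t^3)$. The Kullback–Leibler divergence for all blocks together is therefore at most $4a^2\Gamma'/3+o(1)$. By Pinsker's inequality, the total variation distance is at most $a\sqrt{\Gamma'}+o(1)$.

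There are at least $n$ units with probability tending to one, uniformly in $\boldsymbol\omega$. Given this event and $\boldsymbol\omega$, a random selection of $n$ units is an independent sample from $P_{t,\boldsymbol\omega}$. Selection cannot increase total variation distance. ∎

We use Lemma 3 with Le Cam's testing bound. If the target equals $t$ under every component of one mixture and $0$ under every component of the other, then any estimator errs by at least $t/2=a/\sqrt n$ with probability at least $(1-\mathrm{TV})/2$ under some component.

### A.5 Proof of Theorem 2

We use functions $h_j$ that do not depend on $z$. Then $Y-tZ$ is independent of $Z$ given $X$. Assumption 2 holds with $Q_0$ the quantile function of $Y-tZ$ and $Q_z=Q_0+tz$, so $\Delta(\tau)=t$. For small $t$, the densities (7) lie between $\phi/2$ and $2\phi$, and $Q_0(\tau)=O(t)$. Assumption 3 then holds with $J=Q_0^{-1}([-2,2])$ and a constant $L_0$ depending only on $\tau$. Hence $P_{t,\boldsymbol\omega}\in\mathcal P_p$ for large $n$.

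*Step 1: the block.* Fix $\epsilon\in(0,1)$ and put $\bar d=\max(d_*,\kappa)$. By continuity, $d(\eta)<(1+\epsilon)\bar d$ on some nonempty open interval $\mathcal H\subset(-R,R)$. For a large integer $k$, set

$$\mu=\frac{k}{(1+4\epsilon)\bar d},\qquad r=k^3 .$$

Take $b_j=(1,c_j)$, with vectors $c_j\in\mathbb R^{k-1}$ to be chosen in Step 2. Let the $\lambda_j$ be independent and uniform on $(\mu/r,(1+\epsilon)\mu/r)$. Independently, let $\theta$ be uniform on a ball about $(\eta_0,0)$, where $\eta_0\in\mathcal H$. Choose the ball so small that every $b_j^\top\theta$ lies in $\mathcal H$.

Call the block *good* if no type occurs twice and at most $k-2$ exposures are not atoms of $F$. A repeated type has probability at most $4\mu^2/r$. Given $\omega$, the number of non-atomic exposures is Poisson with mean at most $k(1+\epsilon)^2/(1+4\epsilon)$, and $(1+\epsilon)^2<1+4\epsilon$. The block is therefore good with probability tending to one as $k\to\infty$.

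*Step 2: the sufficient statistic recovers the exposures.* For $O\subset\{1,\dots,r\}$, let $\mathcal U_O$ be the set of vectors in $\mathbb R^O$ with at most $k-2$ coordinates that are not atoms. It is a countable union of affine subspaces of dimension at most $k-2$. For fixed $z$, the set $\mathcal U_O-z$ thus lies in a countable union of linear subspaces of dimension at most $k-1$. For Lebesgue-almost every $(c_j)$, the map $v\mapsto\sum_{j\in O}v_jc_j$ is injective on each of these subspaces.

By Fubini's theorem, we can fix distinct $c_j$ with the following property: for every $O$ and $F^{\otimes O}$-almost every $z$, no other point of $\mathcal U_O$ has the same image as $z$. All tilts of $F$ have the same null sets, and an injective Borel map has a Borel inverse. On a good block, the exposures are therefore almost surely a measurable function of

$$\Sigma=\Big(N_1,\dots,N_r,\ \sum_ib_{j(i)}Z_i\Big).$$

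Consequently there are functions $\zeta_j(\Sigma)\in[0,1]$ such that, by the Cauchy–Schwarz inequality,

$$\mathrm E\sum_i\{Z_i-\zeta_{j(i)}(\Sigma)\}^2\le\mathrm E\big[N\,1\{\text{not good}\}\big]=o(k). \tag{8}$$

*Step 3: confounding can imitate any function of $\Sigma$.* Given $\omega$, the law of $D$ belongs to an exponential family with sufficient statistic $\Sigma$ and natural parameter

$$\big((\log\lambda_j-\Lambda(b_j^\top\theta))_{j\le r},\ \theta\big).$$

This parameter is a diffeomorphic image of $\omega$, so it has a positive density on an open set.

Consider functions of $\Sigma$ with squared norm $\mathrm E(N_j\psi^2)$. Suppose that $\psi$ is orthogonal to $\mathrm E\{h(\omega)\mid D\}=\mathrm E\{h(\omega)\mid\Sigma\}$ for every bounded $h$. Then $\mathrm E(N_j\psi\mid\omega)=0$ almost surely. By uniqueness of Laplace transforms, $N_j\psi=0$ almost surely. These conditional expectations are therefore dense, and we may choose bounded $h_j$ with

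$$\sum_j\mathrm E\Big(N_j\big[\zeta_j(\Sigma)-\mathrm E\{h_j(\omega)\mid D\}\big]^2\Big)\le1 .$$

Together with (8), this gives $\mathcal I=o(k)$. Fix $k$ so large that $\mathcal I\le\epsilon\mu$. The block specification no longer changes with $n$.

*Step 4: assembly.* Use $M_n=\lfloor p/k\rfloor$ such blocks. Then $M_n\mu/n\to(1-\Gamma)/(1+4\epsilon)$, which lies in $[1-\Gamma-4\epsilon,1]$. Add $\lceil(\Gamma+5\epsilon)n\rceil$ blocks with a single type, covariate vector zero, intensity one and $h=0$. These use no coordinates and have $\mathcal I\le1$.

The total intensity is at least $\{1+\epsilon-o(1)\}n$, and $\limsup n^{-1}\sum\mathcal I\le\Gamma+6\epsilon$. Lemma 3 gives

$$\liminf_n\mathcal R_n(a)\ge\tfrac12\big(1-a\sqrt{\Gamma+6\epsilon}\big).$$

Let $\epsilon\downarrow0$. ∎

### A.6 Proof of Corollary 2

Work under $\tilde P$. By Lemma 2 and Lemma 1(iii),

$$\sum_iW_iZ_i=\|W\|^2+W^\top\hat e+W^\top(Z-\bar Z)\ge c_0^2n-o_P(n).$$

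Lemma 1(ii) gives $\sum_iW_ig(X_i)=O_P(\sqrt n)$. Given $(Z,T)$, the residuals $Y_i-\beta Z_i-g(X_i)$ are independent and centred. Their second moments under $\tilde P$ are at most $e^RL$, because the change of measure multiplies the density of each exposure by at most $e^R$. Since $|W_i|\le1$, their weighted sum is also $O_P(\sqrt n)$. This proves the upper bound.

The distributions of Section A.5, with $\tau=1/2$, satisfy the partially linear model with $\beta=t$ and $\mathrm E(Y-tZ)^2\le2\pi^2/3<7$. The lower bound follows. ∎

### A.7 Proof of Theorem 3

Use $p$ blocks with $k=r=1$ and $b_1=1$. Let $\theta\sim\mathrm{Uniform}(-R,R)$ and $\lambda\sim\mathrm{Uniform}(2/\kappa,3/\kappa)$ be independent. The total intensity is at least $\{2-o(1)\}n$. Call a polynomial $h(\omega,z)$ *centred* if $\mathrm E\{\lambda h(\omega,z)\}=0$ for all $z$.

*Step 1: centred polynomials make $\mathcal I$ arbitrarily small.* Consider functions $\psi(z,D)$ with squared norm $\mathrm E\sum_i\psi(Z_i,D)^2$, and write $\psi_h(z,D)=\mathrm E\{h(\omega,z)\mid D\}$. We must show that the function $(z,D)\mapsto z$ lies in the closure of $\{\psi_h:h\text{ centred}\}$.

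Summing over the Poisson block size gives, for every polynomial $h$,

$$\langle\psi,\psi_h\rangle=\mathrm E\int\lambda\,h(\omega,z)\,\Psi(\omega,z)\,F(dz),\qquad \Psi(\omega,z)=e^{\theta z-\Lambda(\theta)}\sum_{l\ge0}\frac{e^{-\lambda}\lambda^l}{l!}\,\bar\psi_l(z,\theta). \tag{9}$$

Here $\bar\psi_l(z,\theta)$ is the mean of $\psi(z,\{z,Z_1,\dots,Z_l\})$ when $Z_1,\dots,Z_l$ are independent with law $F_\theta$. The integral and the series converge absolutely, almost everywhere, by the Cauchy–Schwarz inequality.

Suppose that $\psi$ is orthogonal to $\psi_h$ for all centred $h$. Put $\Psi_0(z)=\mathrm E\{\lambda\Psi(\omega,z)\}/\mathrm E\lambda$. Every polynomial in $(\omega,z)$ is the sum of a centred polynomial and a polynomial in $z$ alone. Hence $\lambda(\Psi-\Psi_0)$ integrates to zero against all polynomials. The domain is bounded, so $\Psi=\Psi_0$ almost everywhere.

Comparing constant terms of the resulting power series in $\lambda$ gives

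$$\psi(z,\{z\})=\Psi_0(z)\,e^{\Lambda(\theta)-\theta z}\quad\text{for almost every }(z,\theta).$$

The left side does not depend on $\theta$, while $\Lambda$ is strictly convex. Thus $\Psi_0=0$, and so $\Psi=0$. Taking $h(\omega,z)=z$ in (9) shows that $\psi$ is orthogonal to the function $z$. This proves the claim.

*Step 2: exact centring.* Fix a centred $h$ with $\mathcal I\le\epsilon$. Indexing the blocks by $l$, let

$$\bar h(z)=\frac{\sum_{l\le p}\lambda_l\,h(\omega_l,z)}{\sum_{l\le p}\lambda_l}.$$

This is a polynomial of fixed degree. Each coefficient is a sum of $p$ independent, bounded, centred terms divided by a quantity of order $p$. Hence $\mathrm E\|\bar h\|_\infty^2=O(1/n)$.

Replace $h$ by $h-\bar h$ in (7). Given $\boldsymbol\omega$, the Kullback–Leibler divergence between the new and old laws of the sample is $O(nt^2\|\bar h\|_\infty^2)$. The mixture in Lemma 3 therefore changes by $o(1)$ in total variation.

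After this replacement, the population density of $Y(z)$ is exactly $\phi(\cdot-tz)$. Assumptions 1, 2(i) and 3 hold for large $n$, and $\Delta(\tau)=t$. Lemma 3 yields $\liminf_n\mathcal R_n^{\rm het}(a)\ge(1-a\sqrt{\kappa\epsilon})/2$. Let $\epsilon\downarrow0$. ∎

## References

Barber, R. F. and Janson, L. (2022). Testing goodness-of-fit and conditional independence with approximate co-sufficient sampling. *Annals of Statistics*, 50:2514–2544.

Belloni, A., Chernozhukov, V., Fernández-Val, I., and Hansen, C. (2017). Program evaluation and causal inference with high-dimensional data. *Econometrica*, 85:233–298.

Cattaneo, M. D., Jansson, M., and Newey, W. K. (2018). Inference in linear regression models with many covariates and heteroscedasticity. *Journal of the American Statistical Association*, 113:1350–1361.

Celentano, M. and Wainwright, M. J. (2023). Challenges of the inconsistency regime: Novel debiasing methods for missing data models. arXiv:2309.01362.

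Chen, X., Liu, L., and Mukherjee, R. (2024). Method-of-moments inference for GLMs and doubly robust functionals under proportional asymptotics. arXiv:2408.06103.

Chernozhukov, V. and Hansen, C. (2005). An IV model of quantile treatment effects. *Econometrica*, 73:245–261.

Deuber, D., Li, J., Engelke, S., and Maathuis, M. H. (2021). Estimation and inference of extremal quantile treatment effects for heavy-tailed distributions. arXiv:2110.06627.

Doksum, K. (1974). Empirical probability plots and statistical inference for nonlinear models in the two-sample case. *Annals of Statistics*, 2:267–277.

Firpo, S. (2007). Efficient semiparametric estimation of quantile treatment effects. *Econometrica*, 75:259–276.

Hahn, J. (1997). A note on the efficient semiparametric estimation of some exponential panel models. *Econometric Theory*, 13:583–588.

Jiang, K., Mukherjee, R., Sen, S., and Sur, P. (2022). A new central limit theorem for the augmented IPW estimator: Variance inflation, cross-fit covariance and beyond. arXiv:2205.10198.

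Li, F., Morgan, K. L., and Zaslavsky, A. M. (2018). Balancing covariates via propensity score weighting. *Journal of the American Statistical Association*, 113:390–400.

Lindsay, B. G. (1983). Efficiency of the conditional score in a mixture setting. *Annals of Statistics*, 11:486–497.

Luo, X. and Tsai, W. Y. (2012). A proportional likelihood ratio model. *Biometrika*, 99:211–222.

Montanari, A. (2008). Estimating random variables from random sparse observations. *European Transactions on Telecommunications*, 19:385–403.

Naimi, A. I., Moodie, E. E. M., Auger, N., and Kaufman, J. S. (2014). Constructing inverse probability weights for continuous exposures: A comparison of methods. *Epidemiology*, 25:292–299.

Powell, D. (2020). Quantile treatment effects in the presence of covariates. *Review of Economics and Statistics*, 102:994–1005.

Raghavendra, P. and Tan, N. (2012). Approximating CSPs with global cardinality constraints using SDP hierarchies. In *Proceedings of the ACM–SIAM Symposium on Discrete Algorithms*, 373–387.

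Rathouz, P. J. and Gao, L. (2009). Generalized linear models with unspecified reference distribution. *Biostatistics*, 10:205–218.

Rényi, A. (1959). On the dimension and entropy of probability distributions. *Acta Mathematica Academiae Scientiarum Hungaricae*, 10:193–215.

Robins, J. M., Mark, S. D., and Newey, W. K. (1992). Estimating exposure effects by modelling the expectation of exposure conditional on confounders. *Biometrics*, 48:479–495.

Rosenbaum, P. R. (1984). Conditional permutation tests and the propensity score in observational studies. *Journal of the American Statistical Association*, 79:565–574.

Rosenbaum, P. R. (1987). Model-based direct adjustment. *Journal of the American Statistical Association*, 82:387–394.

Su, F., Mou, W., Ding, P., and Wainwright, M. J. (2023). When is the estimated propensity score better? High-dimensional analysis and bias correction. arXiv:2303.17102.

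Sun, S., Moodie, E. E. M., and Nešlehová, J. G. (2021). Causal inference for quantile treatment effects. arXiv:2109.03757.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.

Wallace, M. P. and Moodie, E. E. M. (2015). Doubly-robust dynamic treatment regimen estimation via weighted least squares. *Biometrics*, 71:636–644.

Wu, Y. and Verdú, S. (2010). Rényi information dimension: Fundamental limits of almost lossless analog compression. *IEEE Transactions on Information Theory*, 56:3721–3748.

Zeng, Z., Balakrishnan, S., Han, Y., and Kennedy, E. H. (2024). Causal inference with high-dimensional discrete covariates. arXiv:2405.00118.

Zhang, Y. (2018). Extremal quantile treatment effects. *Annals of Statistics*, 46:3707–3740.
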